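# The effective sample size of a bipartite time series with a seasonal trend and feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In bipartite causal inference over time, exposure is produced by changing treatments and a changing network, and it is often confounded by a smooth trend. Unconfoundedness in this setting restricts present and past assignments only, so today's outcome may predict future exposure. We ask how many of the $T$ observed periods count under such feedback, and how the answer depends on the treatment and network dynamics. For a trend in a known frequency band and finite-state Markov dynamics, we determine the minimax errors of the immediate and carryover effects up to constant factors. Both effects can be estimated consistently, and neither at the rate $T^{-1/2}$. If exposure is a two-state chain with a share $\omega$ of its variance in the band, the effective sample size is $T(1-\omega)$ without feedback and of order $T^{1-\omega}$ with it. In general, the exponent is set by the harmonic measure of the band at the eigenvalues of the transition matrix. A network that is redrawn each period can improve the exponent, and the carryover effect of a persistent two-state exposure is estimable at a polynomially faster rate than its immediate effect. The lower bound holds with independent Gaussian errors and strict positivity. A forward-filtered estimator attains it and comes with finite-sample confidence intervals.

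## 1 Introduction

Many exposures originate far from the people who experience them. In bipartite causal inference, treatments occur at interventional units, outcomes are recorded at outcome units, and a network determines which treatments reach which outcomes (Zigler and Papadogeorgou, 2021). Song and Papadogeorgou (2024), henceforth SP, brought this setting to time series. They follow one outcome unit and estimate immediate and carryover effects by matching periods that are close in time. An attraction of their approach is that a smooth confounding trend never has to be modeled.

The unconfoundedness assumption of SP concerns present and past assignments. It leaves the outcome free to predict future assignments, a possibility that we call *feedback*. The proofs of their bias bounds condition on the entire exposure series, and so use the absence of feedback. In this manuscript, we ask what the series is worth when only a backward-looking condition holds, and what role the network and the exposure mappings play in the answer.

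Existing work on smooth confounding mostly excludes feedback. Discarding the contaminated frequencies goes back at least to band spectrum regression (Engle, 1974). Schur and Peters (2024) treat an unknown sparse set of confounded frequencies, with errors independent of the exposure process. Guan et al. (2023) develop spectral adjustment in space, and Huang (2026) derives minimax rates for spatial confounding. Yu et al. (2026) obtain the parametric rate in confounded time series by using an external instrument.

Feedback has been studied separately. It biases regressions with many fixed effects (Nickell, 1981). Mikusheva and Sølvsten (2023) show that it can make least squares inconsistent with many controls. For linear feedback of bounded duration, they restore root-$T$ inference even when the number of controls is proportional to $T$. Mikusheva et al. (2025) construct correctly centered estimators for clustered data, and Lin et al. (2023) relate the estimation error to the number of adaptively chosen regressors. We know of no previous work that gives the minimax error for a band-limited confounder with unrestricted feedback.

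Our contributions are as follows. (a) We give a formula for the minimax error that covers every finite ergodic Markov process of treatments, network links and covariates, and arbitrary exposure and carryover mappings (Section 4.2). The main step is a lower bound over all estimators, which rules out root-$T$ estimation even for a single binary exposure. (b) We attain this error without knowledge of the dynamics, with intervals that remain valid for arbitrary exposure processes (Sections 4.1 and 4.3). (c) We show how the exponent depends on the network, on the degree of the exposure mapping, and on whether the effect is immediate or carried over (Section 4.4). Section 5 gives a numerical illustration, and Section 6 discusses limitations.

## 2 Seasonality and feedback in a study of wildfire smoke

SP study wildfire smoke and bicycle use in the San Francisco Bay Area over $T=1{,}003$ days. The vector $\boldsymbol A_t$ records fire activity in $N$ forested areas, and $\boldsymbol G_t$ records smoke transport from those areas to a city. The exposure $E_t=h(\boldsymbol A_t,\boldsymbol G_t)$ indicates smoke over the city. The carryover exposure $R_t=h^{\mathrm c}(E_{t-1},\dots,E_{t-L})$ indicates smoke on at least four of the previous seven days. The outcome $Y_t$ is riding time, and $\boldsymbol X_t$ contains weather covariates.

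Both smoke and riding peak in late summer and fall, and SP find that adjustment reverses the sign of the estimated effect in San Francisco. A seasonal trend of this kind varies over weeks and months, and it need not repeat from one year to the next. A longer series therefore brings proportionally more trend to remove.

Feedback is also plausible, and it does not require cyclists to cause fires. A smoke forecast or an unrecorded weather condition can change today's riding and also predict tomorrow's exposure.

## 3 Bipartite time series with a confounding trend

### 3.1 Potential outcomes and estimands

We use an additive model, as SP do in their bias analysis:
$$
Y_t(e,r)=\beta_1e+\beta_2r+\boldsymbol\beta_3^\top\boldsymbol X_t+f(t)+\varepsilon_t,\qquad t=1,\dots,T.
$$
The immediate and carryover effects are $\beta_1$ and $\beta_2$. The trend $f$ includes the overall level.

Let $Z_t$ be a state that collects the current treatments, network and covariates, with any lags that are needed. A summary may be used instead, provided that it determines $x_t=(E_t,R_t,\boldsymbol X_t^\top)^\top=x(Z_t)$. We observe $Z_0,\dots,Z_T$ and
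$$
Y_t=\beta^\top x_t+f(t)+\varepsilon_t .
$$
The target is $c^\top\beta$ for a fixed vector $c\ne0$.

### 3.2 Ignorable assignments

**Assumption 1** (Sequential unconfoundedness). Given $f$, $Z_0,\dots,Z_t$ and $\varepsilon_1,\dots,\varepsilon_{t-1}$, the error $\varepsilon_t$ has mean zero and variance at most $\sigma^2$.

Assignments may depend on the trend and on past outcomes in any way. Assumption 3 of SP involves only a fixed window of past assignments. We condition on the whole past because a fixed window does not identify the effect, even for the trends considered next (Supplement E). The models in our lower bound satisfy both assumptions.

### 3.3 The trend and the dynamics

Let $B\subset[-\pi,\pi]$ be a fixed, symmetric, finite union of intervals that contains a neighborhood of zero and has relative length $\theta\in(0,1)$. The main example is the low-frequency band $[-\pi\theta,\pi\theta]$. Additional intervals can accommodate a slowly changing weekly pattern.

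Integrals over frequencies are taken with respect to $d\xi/2\pi$. Put $w_T=T$ on $B$ and $w_T=1$ elsewhere. For $f\in\ell^2(\mathbb Z)$, with $\widehat f(\xi)=\sum_tf(t)e^{-it\xi}$, define
$$
\|f\|_T^2=\int\frac{|\widehat f|^2}{w_T}=\frac1T\int_B|\widehat f|^2+\int_{B^c}|\widehat f|^2 .
$$

**Assumption 2** (Smooth trend). The possibly random trend extends to a sequence on $\mathbb Z$ with $\mathbb E\|f\|_T^2\le M^2$.

The constants $\sigma$ and $M$ are positive and fixed. Assumption 2 allows every sequence with spectrum in $B$ and sum of squares at most $M^2T$. For a suitable $M$, it also allows sinusoids with frequencies interior to $B$, and bounded trends of bounded total variation. To see this, extend them by zero and note that their transforms are bounded off $B$. By Bernstein's inequality, a bounded function with spectrum in $[-1,1]$ has uniformly bounded derivatives of all orders. Band limitation is thus an infinite-order version of the smoothness condition in Theorem 2 of SP.

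**Assumption 3** (Treatment and network dynamics). Marginally, $Z_t$ is a stationary, irreducible and aperiodic Markov chain on a finite set. Its transition matrix $P$ is fixed, its stationary law is $\nu$, and $\operatorname{Var}_\nu(x)$ is nonsingular.

This assumption concerns the law of the observed states, averaged over the trend and the errors. Given the trend, assignments may be seasonal and non-Markov. We use Assumption 3 to compute rates, and it is not needed for valid inference.

## 4 Estimation

### 4.1 An algorithm for the immediate and carryover effects

Let $\Sigma$ be the $T\times T$ matrix with entries $\Sigma_{st}=\int e^{i(s-t)\xi}w_T$. Let $W$ be the upper triangular matrix with positive diagonal that satisfies $W\Sigma W^\top=I$. It is obtained from one Cholesky factorization. Multiplication by $W$ suppresses the trend, and its $t$-th row uses only periods $t,t+1,\dots,T$. Functions of $Z_t$ therefore remain valid instruments after filtering.

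Choose a vector of instruments $\iota(Z_t)$ with Euclidean norm $|\iota|\le1$. The default is the vector of indicators of the possible states. Let $J$ and $\mathbf X$ have rows $\iota(Z_t)^\top$ and $x_t^\top$, and define
$$
H=J^\top W\mathbf X,\qquad \widehat\beta=(H^\top H)^{-1}H^\top J^\top W\boldsymbol Y. \tag{1}
$$
If $H^\top H$ is singular, set $\widehat\beta=0$. The estimator uses $B$ but not $P$, $\sigma$ or $M$.

Forward filtering is due to Hayashi and Sims (1983); see also Keane and Runkle (1992) and Arellano and Bover (1995). Here it is applied with a working covariance $\Sigma$ that inflates the confounded frequencies by the factor $T$.

### 4.2 The effective sample size and theoretical guarantees

We begin with the benchmark without feedback. Let $\mathcal S$ be the spectral density matrix of $x_t$, normalized so that $\int\mathcal S=\operatorname{Var}_\nu(x)$.

**Proposition 1.** Suppose that Assumptions 2 and 3 hold. Suppose also that, given $f$ and the entire state series, the errors are uncorrelated with mean zero and variance at most $\sigma^2$. Then least squares of $W\boldsymbol Y$ on $W\mathbf X$ has error $O_p(T^{-1/2})$, and $\mathbf X^\top\Sigma^{-1}\mathbf X/T\to\int_{B^c}\mathcal S$ in probability.

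For a single exposure with a share $\bar\omega$ of its variance in $B$, this gives the familiar effective sample size $T(1-\bar\omega)$.

To state the result under feedback, define for $|z|<1$
$$
\Omega(z)=\int_B\frac{e^{i\xi}+z}{e^{i\xi}-z},\qquad \omega(z)=\operatorname{Re}\Omega(z),\qquad V(z)=T^{\Omega(z)/2}.
$$
The number $\omega(z)\in(0,1)$ is the harmonic measure of $B$ seen from $z$, and $\omega(0)=\theta$. For real $\lambda$, $\omega(\lambda)$ is the share of variance in $B$ of a process with autocorrelations $\lambda^{|k|}$. For the low-frequency band,
$$
\omega(\lambda)=\frac2\pi\arctan\Big(\frac{1+\lambda}{1-\lambda}\tan\frac{\pi\theta}2\Big). \tag{2}
$$

The matrix $P$ acts on functions of the state by $Pg(z)=\mathbb E\{g(Z_{t+1})\mid Z_t=z\}$. On functions of mean zero, its eigenvalues lie inside the unit disc. Hence $V(P)$ is defined there by a power series and is invertible. With $\bar x=x-\mathbb E_\nu x$, put
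$$
\mathcal I_T=T\operatorname{Var}_\nu\{V(P)^{-1}\bar x\},\qquad \Delta_T(c)=(c^\top\mathcal I_T^{-1}c)^{1/2}, \tag{3}
$$
where $V(P)^{-1}$ is applied to each coordinate of $\bar x$.

We call the instruments *relevant* if there is $c_1>0$ such that $|\mathbb E_\nu(\iota g)|\ge c_1(\mathbb E_\nu g^2)^{1/2}$ for all $T$ and all functions $g=V(P)^{-1}(b^\top\bar x)$. The state indicators are always relevant, with $c_1^2=\min_z\nu(z)$.

**Theorem 1.** Under Assumptions 1–3 with relevant instruments, for every $\alpha\in(0,1)$,
$$
\mathbb P\Big\{|c^\top(\widehat\beta-\beta)|>\frac{2(\sigma+M)}{c_1\sqrt\alpha}\,\Delta_T(c)\Big\}\le\alpha+o(1),
$$
uniformly over all models with the given $P$.

Our main result is that no estimator has an error of smaller order, even if $P$ and the error distribution are known.

**Theorem 2.** Fix $P$ and $x(\cdot)$ as in Assumption 3, and fix $\alpha,\eta\in(0,1)$. There is $c_0>0$ such that, for all large $T$, two models satisfying Assumptions 1–3 have
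$$
c^\top\beta=c_0\Delta_T(c)\qquad\text{and}\qquad c^\top\beta=-c_0\Delta_T(c),
$$
while their observed data distributions are within $\alpha$ in total variation. In both models:

1. The errors are independent $N(0,\sigma^2)$, and $\varepsilon_t$ is independent of $(f,Z_0,\dots,Z_t,\varepsilon_1,\dots,\varepsilon_{t-1})$.
2. On the study window, $f$ is a constant plus a sequence with spectrum in $B$. Also $\|f\|_T\le M$ with probability tending to one.
3. Given the trend, the errors and the earlier states, the probability of $Z_t=z'$ lies between $(1-\eta)P(Z_{t-1},z')$ and $(1+\eta)P(Z_{t-1},z')$.

Consequently, in one of the two models, any estimator errs by at least $c_0\Delta_T(c)$ with probability at least $(1-\alpha)/2$.

The proofs are in Supplements B and C. Together, the theorems identify $\Delta_T(c)$ as the minimax rate, with no logarithmic gap. Inequality (S.2) below shows that
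$$
T^{-1/2+a}\lesssim\Delta_T(c)\lesssim T^{-a}
$$
for some $a>0$. Consistent estimation is therefore always possible, and root-$T$ estimation never is. Property 1 implies the unconfoundedness assumption of SP for every window length, both marginally and given the trend. Each model is a mixture of models with fixed trends, so the bound also applies to fixed trends with unrestricted assignment mechanisms. By property 3, limiting the strength of confounding and feedback to any fixed positive level does not improve the exponent.

The following heuristic explains the harmonic measure. Let $E_t$ be a two-state chain with autocorrelation $\rho$, and suppose that the error has regression coefficients $\gamma_j$ on the centered exposures at times $t+j$, $j\ge0$. Assumption 1 forces $\sum_j\gamma_j\rho^j=0$. Hence $\beta_1$ is the value at $\rho$ of the analytic function $\beta_1+\sum_j\gamma_jz^j$. The data reveal this function only on the part of the unit circle outside $B$, with accuracy $T^{-1/2}$. Analytic continuation to $\rho$ raises that accuracy to the power $1-\omega(\rho)$.

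Such power laws are classical in complex analysis (see Trefethen, 2020; Grabovsky and Hovsepyan, 2020), and Bode's (1945) integral expresses a related limit on one-sided filters. Formula (3) also has the form of the instrumental variable bounds of Hayashi and Sims (1983) and Hansen (1985), evaluated at the artificial spectrum $w_T$. Those bounds concern a class of estimators under a fixed error spectrum. Theorem 2 concerns all estimators, including those that exploit the discreteness of the exposure or the normality of the errors.

### 4.3 Inference

**Theorem 3.** Under Assumptions 1 and 2 alone, for every $T$, the interval
$$
c^\top\widehat\beta\pm(\sigma+M)\big\{T\,c^\top(H^\top H)^{-1}c/\alpha\big\}^{1/2}
$$
has coverage at least $1-\alpha$. The interval is taken to be $\mathbb R$ when $H^\top H$ is singular. Under the conditions of Theorem 1, its length is $O_p(\Delta_T(c))$.

The coverage statement allows continuous covariates and nonstationary exposures. The order of the length cannot be improved. An interval of length $o_p(\Delta_T(c))$ rarely contains both values in Theorem 2, so its worst-case coverage is at most $1/2+o(1)$.

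This applies to the matched-pair Wald interval of SP whenever the number $n$ of pairs is of order $T$. The sample variance of the pair differences is at most $2\sum_tY_t^2/(n-1)$, so that interval has length $O_p(T^{-1/2})$ in our two models. A different standard error of the same order would not restore coverage.

### 4.4 The role of the network and of the exposure mappings

We now evaluate (3). The proofs are in Supplement D. The first two results concern models with $x_t=E_t$, scaled so that $|E_t|\le1$.

**Corollary 1** (Reversible dynamics). Suppose that $Z_t$ is reversible, and write $\operatorname{Cov}(E_t,E_{t+k})=\sum_im_i\lambda_i^k$ for $k\ge0$, with $m_i>0$ and distinct $\lambda_i\in(-1,1)$. Then
$$
\mathcal I_T=\sum_im_iT^{1-\omega(\lambda_i)}\ \ge\ \operatorname{Var}(E_t)\,T^{1-\bar\omega},
$$
where $\bar\omega$ is the share of the exposure's variance in $B$. Equality holds if $E_t$ is a two-state chain. The single instrument $E_t$ is relevant.

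For a two-state exposure, feedback thus turns the effective sample size $T(1-\bar\omega)$ into $T^{1-\bar\omega}$. Under reversible dynamics, the optimal rate is attained without observing the treatments or the network.

**Corollary 2** (Fixed and random networks). Let $B$ be the low-frequency band. Suppose that, marginally, the $N$ treatments are independent two-state chains with autocorrelation $\rho\in(0,1)$.

1. If the network is fixed and the exposure mapping has degree $k\ge1$ as a multilinear polynomial in $\boldsymbol A_t$, then $\mathcal I_T\asymp T^{1-\omega(\rho^k)}$.
2. Suppose that the $\boldsymbol G_t$ are marginally i.i.d. and independent of the treatments. If $E_t$ is not a function of $\boldsymbol A_t$ alone, then $\mathcal I_T\asymp T^{1-\theta}$, whatever the value of $\rho$.

For example, the proportion of treated neighbors has degree one, whereas the indicator that any of $k$ neighbors is treated has degree $k$. Since (2) is increasing, the second mapping gives the better exponent when $k>1$. A network that is redrawn each period removes the persistence of the treatments from the exponent altogether, although the network may itself be confounded.

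**Corollary 3** (Immediate and carryover effects). Let $B$ be the low-frequency band, and let $E_t$ be a two-state chain with autocorrelation $\rho\in(0,1)$. Take $Z_t=(E_t,\dots,E_{t-L})$ and $x_t=(E_t,R_t)^\top$, for any nonconstant carryover mapping. The minimax errors are
$$
\Delta_T^{\mathrm{imm}}\asymp T^{-\{1-\omega(\rho)\}/2},\qquad \Delta_T^{\mathrm{car}}\asymp T^{-(1-\theta)/2}(\log T)^{-q}
$$
for an integer $0\le q<L$. If the mapping is nondecreasing and depends on $E_{t-L}$, then $q=L-1$.

The four-out-of-seven rule of SP has $q=6$. They find fewer matches for the carryover effect than for the immediate effect, because $R_t$ changes slowly. In terms of attainable rates, the ordering is the reverse. The reason is that a linear combination of $R_t$ and $E_t$ is unpredictable $L$ periods ahead, and its coefficient is the carryover effect.

## 5 Numerical illustration

Table 1 evaluates Proposition 1 and Corollary 1 for a two-state exposure. We take $T=1{,}003$ and a trend containing all periods of at least 30 days, so that $\theta=1/15$. The values of $\rho$ are illustrative and are not fitted to the smoke data. The entries omit the constants in Theorems 1 and 2.

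**Table 1.** Effective sample sizes without and with feedback.

| $\rho$ | $\omega(\rho)$ | $T\{1-\omega(\rho)\}$ | $T^{1-\omega(\rho)}$ | Minimax error with feedback |
|---|---|---|---|---|
| 0 | 0.067 | 936 | 633 | $T^{-0.47}$ |
| 0.5 | 0.194 | 808 | 262 | $T^{-0.40}$ |
| 0.8 | 0.482 | 519 | 36 | $T^{-0.26}$ |
| 0.9 | 0.704 | 296 | 8 | $T^{-0.15}$ |

The loss is mild for an exposure without memory. It is severe for one that comes in episodes.

## 6 Discussion

We have shown that the difference between conditioning on past exposures and conditioning on all exposures changes the exponent of the estimation error. The number of degrees of freedom in the trend does not explain this. A trend that is constant within known fifteen-day blocks has as many as the trend in Table 1, yet forward orthogonal deviations remove it exactly at the cost of one observation per block (Arellano and Bover, 1995). A band-limited trend has no distinguished dates, and its cost is spread over all periods.

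The results have limits. The rates are proved for constant effects, a known band and finitely many states, so they do not cover continuous weather covariates. The constants depend on $P$ and are not sharp. The interval in Theorem 3 is conservative and requires bounds on $\sigma$ and $M$. It would be useful to obtain sharp constants, to choose the band from the data, and to learn whether a matching estimator can attain the rate of (1).

# Supplementary materials

## A Notation and preliminary bounds

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The norms of $L^2(\nu)$ and of $L^2$ on the unit circle are $\|\cdot\|_\nu$ and $\|\cdot\|_2$. Functions of the state are identified with vectors in $\mathbb R^d$, where $d$ is the number of states. Constants $C$ do not depend on $T$ and may change between occurrences.

Since $B$ is symmetric, $V$ has real Taylor coefficients $V_j$. It is bounded and analytic in the disc, and $V(0)=T^{\theta/2}$. Since $\omega$ is the Poisson integral of the indicator of $B$, we have $|V|^2=w_T$ almost everywhere on the circle.

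Restrict $P$ to functions of mean zero, and fix $r_0<1$ larger than its spectral radius. Then $\|P^j\|\le Cr_0^j$. For any bounded analytic $\Phi$, Cauchy's formula gives
$$
\|\Phi(P)\|\le C\max_{|z|=r_0}|\Phi(z)|\le C\|\Phi\|_2. \tag{S.1}
$$
Choose $a\in(0,1/4]$ with $2a\le\omega\le1-2a$ on $|z|=r_0$. Then $\|V(P)\|\le CT^{1/2-a}$ and $\|V(P)^{-1}\|\le CT^{-a}$. As $\operatorname{Var}_\nu(x)$ is nonsingular,
$$
C^{-1}T^{2a}I\preceq\mathcal I_T\preceq CT^{1-2a}I. \tag{S.2}
$$

Because $w_T\ge1$, we have $\Sigma\succeq I$ and $\|W\|\le1$. Let $\boldsymbol f=(f(1),\dots,f(T))^\top$. Parseval's identity and the Cauchy–Schwarz inequality give $|y^\top\boldsymbol f|\le(y^\top\Sigma y)^{1/2}\|f\|_T$ for all $y\in\mathbb R^T$. Hence
$$
|W\boldsymbol f|\le\|f\|_T,\qquad\text{and in particular}\qquad|W\boldsymbol 1|\le C. \tag{S.3}
$$

## B Proofs for the estimator

### B.1 Two lemmas

For $n=T-t$, let $\phi_n(z)=\sum_{j=0}^nW_{t,t+j}z^j$. The first lemma is a version of Szegő's (1939) asymptotics for a weight that changes with $T$.

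**Lemma S.1.** We have $\|\phi_nV\|_2=1$ for all $n$. With $n_T=\lceil(\log T)^6\rceil$, we also have $\max_{n_T\le n<T}\|\phi_nV-1\|_2\to0$.

*Proof.* The rows of $W$ are orthonormal in the inner product defined by $\Sigma$, so $\|\phi_nV\|_2^2=\int|\phi_n|^2w_T=1$. Row $t$ is orthogonal to all vectors supported on later periods. It follows that $\phi_n$ maximizes the value at zero among real polynomials $\phi$ of degree at most $n$ with $\int|\phi|^2w_T\le1$. Since
$$
\|\phi_nV-1\|_2^2=2-2\phi_n(0)T^{\theta/2},
$$
it suffices to find a polynomial of degree at most $n_T$ with weighted norm at most $1+o(1)$ and value $\{1-o(1)\}T^{-\theta/2}$ at zero.

Put $\delta=(\log T)^{-2}$ and $r=1-\delta^2$. Define $\Omega^+$ like $\Omega$, with $B$ replaced by its $\delta$-neighborhood on the circle. Let $\Psi(z)=T^{-\Omega^+(rz)/2}$. The Poisson kernel at radius $r$ has mass at most $C(1-r)/\delta=C\delta$ outside $(-\delta,\delta)$. Thus $|\Psi|^2\le T^{-1+C\delta}$ on $B$, while $|\Psi|\le1$ everywhere. Therefore
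$$
\int|\Psi|^2w_T\le T^{C\delta}=1+o(1),\qquad\Psi(0)\ge T^{-\theta/2-C\delta}.
$$
The $j$-th Taylor coefficient of $\Psi$ has modulus at most $r^j$. Truncation at degree $n_T$ changes $\Psi$ uniformly by at most $r^{n_T}/(1-r)=o(T^{-1/2})$, and gives the required polynomial. ∎

**Lemma S.2.** Let $u_1,u_2$ be fixed functions of the state with $\mathbb E_\nu u_2=0$. For any deterministic matrix $K$ with $\|K\|\le1$,
$$
\operatorname{Var}\sum_{t,s}K_{ts}u_1(Z_t)u_2(Z_s)\le CT .
$$

*Proof.* The covariance matrices $\Gamma_{ij}$ of the series $u_i(Z_t)$ and $u_j(Z_s)$ have geometrically decaying entries, and hence bounded operator norms. The mean of $u_1$ contributes a linear term with variance at most $C|K^\top\boldsymbol1|^2\le CT$. We may therefore center $u_1$.

The variance then equals $\operatorname{tr}(K^\top\Gamma_{11}K\Gamma_{22})+\operatorname{tr}(K\Gamma_{21}K\Gamma_{21})$ plus a sum of fourth cumulants with coefficients bounded by one. The traces are $O(T)$. Suppose that the largest gap between four ordered times is $\ell\ge1$. The joint law of the four states is within $Cr_0^\ell$ of a law under which the two sides of the gap are independent, so the cumulant is $O(r_0^\ell)$. There are $O(T\ell^3)$ such quadruples, and $T$ quadruples with no gap. The cumulant sum is therefore $O(T)$. ∎

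### B.2 Proof of Theorems 1 and 3

Let $\boldsymbol\xi=J^\top W(\boldsymbol f+\boldsymbol\varepsilon)$. Since $W$ is upper triangular,
$$
J^\top W\boldsymbol\varepsilon=\sum_s\Big\{\sum_{t\le s}W_{ts}\,\iota(Z_t)\Big\}\varepsilon_s
$$
is a sum of martingale differences by Assumption 1. Its mean square is at most $\sigma^2\,\mathbb E\|J^\top W\|_F^2\le\sigma^2T$. By (S.3), $|J^\top W\boldsymbol f|\le\sqrt T\|f\|_T$. Thus $\mathbb E|\boldsymbol\xi|^2\le(\sigma+M)^2T$. When $H^\top H$ is nonsingular,
$$
|c^\top(\widehat\beta-\beta)|\le\{c^\top(H^\top H)^{-1}c\}^{1/2}|\boldsymbol\xi| .
$$
Markov's inequality proves the coverage statement.

Now impose Assumption 3. For a vector $b$, let $u=b^\top\bar x$ and $g=V(P)^{-1}u$. Let $\bar H$ be defined like $H$, with $\bar x$ in place of $x$. By Lemma S.1 and (S.1), uniformly in $b$,
$$
\mathbb E\bar Hb=\sum_{n=0}^{T-1}\mathbb E_\nu\{\iota\,\phi_n(P)u\}=\sum_{n=0}^{T-1}\mathbb E_\nu\{\iota\,(\phi_nV)(P)g\}=T\,\mathbb E_\nu(\iota g)+o(T)\|g\|_\nu .
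$$
By Lemma S.2 and (S.3), $\|H-\mathbb E\bar H\|=O_p(\sqrt T)$. This is negligible, because (S.2) gives
$$
T\|g\|_\nu=(Tb^\top\mathcal I_Tb)^{1/2}\ge C^{-1}T^{1/2+a}|b| .
$$
Relevance now implies $H^\top H\succeq(c_1^2/4)\,T\,\mathcal I_T$ with probability tending to one. That probability depends on the model only through $P$. The length statement in Theorem 3 follows, and combining it with coverage gives Theorem 1. ∎

### B.3 Proof of Proposition 1

For fixed $b\ne0$, let $\boldsymbol u$ have entries $b^\top\bar x_t$, and put $\mathcal S_b=b^\top\mathcal Sb$. This function is bounded, real analytic and not identically zero. By Lemma S.1,
$$
\frac1T\mathbb E|W\boldsymbol u|^2=\frac1T\sum_n\int|\phi_nV|^2\frac{\mathcal S_b}{w_T}\longrightarrow\int_{B^c}\mathcal S_b>0 .
$$
Lemma S.2 with $K=\Sigma^{-1}$, together with (S.3), gives the stated convergence to a positive definite limit. The conditional variance of the estimator is at most $\sigma^2(\mathbf X^\top\Sigma^{-1}\mathbf X)^{-1}$, since $\Sigma^{-2}\preceq\Sigma^{-1}$. Its conditional bias in direction $c$ is at most $\{c^\top(\mathbf X^\top\Sigma^{-1}\mathbf X)^{-1}c\}^{1/2}\|f\|_T$. The error is therefore $O_p(T^{-1/2})$. ∎

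## C Proof of the lower bound

We drive the chain by Gaussian variables that depend on the trend and on past errors. The dependence is chosen so that its contribution to the outcome nearly cancels the causal effect. The remainder caused by discreteness is handled by moment matching, a device familiar from Lepski et al. (1999).

### C.1 Driving a finite chain by Gaussian variables

Let $\varphi$ denote the standard Gaussian density. Put $v(z,z')=\boldsymbol1_{z'}-P(z,\cdot)\in\mathbb R^d$, where $\boldsymbol1_{z'}$ is the indicator vector of $z'$.

**Lemma S.3.** For every integer $k\ge1$ and every $\eta\in(0,1)$, there are $\mu>0$ and functions $\psi_{zz'}:\mathbb R^d\to[-\eta,\eta]$ such that:

1. $\sum_{z'}P(z,z')\psi_{zz'}\equiv0$ and $\int_{\mathbb R^d}\psi_{zz'}\varphi=0$;
2. if $\gamma$ has density $(1+\psi_{zz'})\varphi$, all moments of $\gamma-\mu v(z,z')$ of odd total order less than $k$ vanish.

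*Proof.* For $s\in\mathbb R^d$, write $y_{z'}=\mu s^\top v(z,z')$ and define
$$
m_{zz'}(s)=e^{|s|^2/2}\,\frac{y_{z'}e^{y_{z'}}/\sinh y_{z'}}{\sum_{z''}P(z,z'')\,y_{z''}\coth y_{z''}} .
$$
This function is analytic near zero and equals one at zero. The function $e^{-y_{z'}}m_{zz'}(s)$ is even in $s$. Since $ye^y/\sinh y=y+y\coth y$ and $\sum_{z'}P(z,z')y_{z'}=0$,
$$
\sum_{z'}P(z,z')m_{zz'}(s)=e^{|s|^2/2}. \tag{S.4}
$$

For multi-indices $j$ of total order less than $k$, choose bounded functions $\chi_j$ such that $\int\gamma^{j'}\chi_j(\gamma)\varphi(\gamma)\,d\gamma=I(j=j')$ for all such $j'$. Polynomials restricted to the unit ball suffice, because the Gram matrix of the monomials there is nonsingular. Set
$$
\psi_{zz'}=\sum_{j}\partial^j\big\{m_{zz'}(s)-e^{|s|^2/2}\big\}\big|_{s=0}\;\chi_j .
$$
The coefficients are $O(\mu)$, so $|\psi_{zz'}|\le\eta$ for small $\mu$. Part 1 follows from (S.4) and $m_{zz'}(0)=1$. The moment generating function of $(1+\psi_{zz'})\varphi$ agrees with $m_{zz'}$ through order $k-1$. That of $\gamma-\mu v(z,z')$ therefore agrees through this order with an even function, which proves part 2. ∎

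**Lemma S.4.** Let $y$ be a random vector whose moments of odd total order less than $k$ vanish. Let $\boldsymbol n$ be an independent standard Gaussian vector. The total variation distance between the laws of $\boldsymbol n+y$ and $\boldsymbol n-y$ is at most $\mathbb E|y|^k$, in any dimension.

*Proof.* Expand $\varphi(\cdot\pm y)$ in $y$ through order $k-1$. The integral form of the remainder has $L^1$ norm at most $\|\partial_y^k\varphi\|_{L^1}/k!$. This is at most $|y|^k/\sqrt{k!}$, because the $k$-th Hermite polynomial has Gaussian mean square $k!$. In the difference of the two densities, the even terms cancel and the odd terms have expectation zero. Only the two remainders are left. ∎

### C.2 Proof of Theorem 2

By rescaling the outcome and $M$, we may take $\sigma=1$. Fix an integer $k>1/a$, and take $\mu$ and $\psi$ from Lemma S.3.

**Step 1: the least favorable direction.** Put
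$$
b=\mathcal I_T^{-1}c/\Delta_T(c),\qquad u=b^\top\bar x,\qquad g=V(P)^{-1}u .
$$
Then $c^\top b=\Delta_T(c)$ and $b^\top\mathcal I_Tb=1$, so $\|g\|_\nu=T^{-1/2}$. By (S.2), $|b|$ and $\|u\|_\nu$ are $O(T^{-a})$.

Let $\mathcal L_g:\mathbb R^{Td}\to\ell^2(\mathbb Z)$ have the blocks
$$
(\mathcal L_g)_{ts}=(P^{t-s}g)^\top I(t\ge s),\qquad t\in\mathbb Z,\quad 1\le s\le T,
$$
and define $\mathcal L_u$ in the same way. Then $\|\mathcal L_g\|\le\sum_j|P^jg|\le CT^{-1/2}$ and $\|\mathcal L_u\|\le CT^{-a}$.

On $\ell^2(\mathbb Z)$, let $\mathcal V$ be the filter $(\mathcal Vy)(t)=\sum_{j\ge0}V_jy(t+j)$, and let $\Pi$ project onto sequences with spectrum in $B$. The Fourier multiplier of $\mathcal V$ has squared modulus $w_T$. Hence $\|\mathcal V\|=\sqrt T$ and $\|(I-\Pi)\mathcal V\|=1$.

Put $U=\mathcal V\mathcal L_g$. For $t\ge s$,
$$
U_{ts}=\sum_{j\ge0}V_j(P^{t+j-s}g)^\top=(P^{t-s}u)^\top=(\mathcal L_u)_{ts}. \tag{S.5}
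$$
Use brackets for restriction to rows $1,\dots,T$, and define
$$
Q=[\mathcal L_u],\qquad F=[U]-Q,\qquad\Lambda=[\Pi U],\qquad D=[(I-\Pi)U].
$$
By (S.5), $F_{ts}=0$ unless $t<s$. Moreover,
$$
F-\Lambda=D-Q,\qquad\|F\|+\|\Pi U\|+\|D\|_F\le C,\qquad\|D-Q\|\le CT^{-a}. \tag{S.6}
$$
The Frobenius bound holds because $D$ has $T$ rows and $\|D\|\le CT^{-1/2}$.

**Step 2: the two models.** Let $M_0$ and $\kappa$ be small positive constants. Draw independently
$$
\boldsymbol\varepsilon\sim N(0,I_T),\qquad\zeta\sim N(0,I_{Td}),\qquad\zeta'\sim N\big(0,\ I-\kappa^2(F^\top F+M_0^{-2}I)\big).
$$
For the two signs, set
$$
\beta=\pm\kappa\mu b,\qquad f(t)=M_0(\Pi U\zeta)(t)-(\beta^\top\mathbb E_\nu x)\,I(1\le t\le T),
$$
$$
\boldsymbol\gamma=\pm\kappa(F^\top\boldsymbol\varepsilon-M_0^{-1}\zeta)+\zeta' .
$$

We have $\|\Pi U\zeta\|_T^2\le C|\zeta|^2/T$, and the second term of $f$ has norm $O(T^{-a})$. Choose $M_0$ small enough that, for large $T$, Assumption 2 and property 2 hold. Then take $\kappa$ small enough that the covariance of $\zeta'$ is positive definite. Under either sign, the blocks $\gamma_1,\dots,\gamma_T$ of $\boldsymbol\gamma$ are independent $N(0,I_d)$.

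Draw $Z_0\sim\nu$ independently. Using fresh randomness at each step, move from $Z_{t-1}=z$ to $Z_t=z'$ with probability
$$
P(z,z')\{1+\psi_{zz'}(\gamma_t)\}.
$$
These are probabilities by Lemma S.3, and they satisfy property 3. Under either sign, the joint density of the states and $\boldsymbol\gamma$ is
$$
\nu(z_0)\prod_{t=1}^TP(z_{t-1},z_t)\{1+\psi_{z_{t-1}z_t}(\gamma_t)\}\varphi(\gamma_t). \tag{S.7}
$$
Integrating out $\boldsymbol\gamma$ shows that Assumption 3 holds with the given $P$. Since $F_{ts}=0$ for $t\ge s$, the block $\gamma_s$ involves only errors before time $s$. This proves property 1 and Assumption 1.

**Step 3: cancellation.** The Gaussian vector $\boldsymbol\varepsilon+M_0\Lambda\zeta$ has covariance $\pm\kappa(F-\Lambda)=\pm\kappa(D-Q)$ with $\boldsymbol\gamma$. Therefore
$$
\boldsymbol\varepsilon+M_0\Lambda\zeta=\pm\kappa(D-Q)\boldsymbol\gamma+\boldsymbol n ,
$$
where $\boldsymbol n$ is centered Gaussian and independent of $(\boldsymbol\gamma,Z_0,\dots,Z_T)$. Its covariance
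$$
\Gamma=I+M_0^2\Lambda\Lambda^\top-\kappa^2(D-Q)(D-Q)^\top
$$
is the same for both signs. By (S.6), $\Gamma\succeq I/2$ for large $T$.

Let $\boldsymbol v$ stack the vectors $v_t=v(Z_{t-1},Z_t)$. They are martingale differences with $\mathbb E\,\boldsymbol v\boldsymbol v^\top\preceq I$. A telescoping sum gives
$$
u(Z_t)=(Q\boldsymbol v)_t+P^tu(Z_0).
$$
Let $\boldsymbol u_0$ have entries $P^tu(Z_0)$, so that $|\boldsymbol u_0|\le C$, and put $\widetilde{\boldsymbol\gamma}=\boldsymbol\gamma-\mu\boldsymbol v$. The outcome vector is
$$
\begin{aligned}
\boldsymbol Y&=\pm\kappa\mu(Q\boldsymbol v+\boldsymbol u_0)\pm\kappa(D-Q)(\mu\boldsymbol v+\widetilde{\boldsymbol\gamma})+\boldsymbol n\\
&=\pm\kappa\mu(D\boldsymbol v+\boldsymbol u_0)\pm\kappa(D-Q)\widetilde{\boldsymbol\gamma}+\boldsymbol n .
\end{aligned}\tag{S.8}
$$

**Step 4: total variation.** The states have the same law in both models, so we condition on them. The first term in (S.8) is then fixed. Since $\Gamma\succeq I/2$, reversing its sign changes the law of $\boldsymbol Y$ by at most $C\kappa|D\boldsymbol v+\boldsymbol u_0|$ in total variation. The expectation of this quantity is at most $C\kappa$, because $\mathbb E|D\boldsymbol v|^2\le\|D\|_F^2\le C$.

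By (S.7), the blocks $\widetilde\gamma_t$ are conditionally independent. Their $k$-th absolute moments are bounded, and their odd moments of order less than $k$ vanish. Reverse their signs one at a time. Apply Lemma S.4 after multiplying by $\Gamma^{-1/2}$, and note that adding the other independent terms cannot increase total variation. By (S.6), each reversal costs at most $CT^{-ak}$.

The distance between the two observed data distributions is therefore at most
$$
C\kappa+CT^{1-ak}.
$$
Since $ak>1$, this is at most $\alpha$ for a small fixed $\kappa$ and all large $T$. The targets are $\pm\kappa\mu\Delta_T(c)$, so $c_0=\kappa\mu$. Finally, an estimator with error smaller than $c_0\Delta_T(c)$ identifies the sign, and the two error probabilities of any test sum to at least $1-\alpha$. ∎

## D Proofs of the corollaries

*Proof of Corollary 1.* A reversible $P$ is self-adjoint. Write $\bar E=E-\mathbb E_\nu E=\sum_ig_i$, with orthogonal eigenfunctions satisfying $Pg_i=\lambda_ig_i$ and $\|g_i\|_\nu^2=m_i$. Since $\Omega$ is real on the real axis,
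$$
g=V(P)^{-1}\bar E=\sum_iT^{-\omega(\lambda_i)/2}g_i .
$$
This gives the formula for $\mathcal I_T$. The share of variance in $B$ is $\bar\omega=\sum_im_i\omega(\lambda_i)/\sum_im_i$, so the inequality is Jensen's. A two-state exposure has only one term. Finally,
$$
\mathbb E_\nu(Eg)=\sum_im_iT^{-\omega(\lambda_i)/2}\ge(\min_im_i)^{1/2}\|g\|_\nu ,
$$
which is relevance. ∎

*Proof of Corollary 2.* In both cases the state is a product of reversible chains. A product of $j$ distinct centered treatments is an eigenfunction with eigenvalue $\rho^j$. Centering the variables does not change the degree of a multilinear polynomial, so in part 1 the smallest $\lambda_i$ is $\rho^k$. In part 2, $E_t-\mathbb E(E_t\mid\boldsymbol A_t)$ is a nonzero eigenfunction with eigenvalue zero, and no eigenvalue is negative. Since (2) is increasing, the smallest eigenvalue dominates the sum in Corollary 1. ∎

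*Proof of Corollary 3.* All transition probabilities of $E_t$ are positive, so every window has positive probability. Bars denote centering. We have $P\bar E=\rho\bar E$. The variable $R_{t+L}$ depends only on $E_t,\dots,E_{t+L-1}$, so $P^L\bar R$ is a centered function of $E_t$ and hence a multiple of $\bar E$. We can therefore write
$$
\bar R=\kappa_0\bar E+g_0,\qquad P^Lg_0=0 .
$$
Here $g_0\ne0$, because $R_t$ is not a function of $E_t$. Let $q<L$ be the largest integer with $P^qg_0\ne0$.

The $j$-th Taylor coefficient of $1/V$ is $T^{-\theta/2}$ times a polynomial in $\log T$. This polynomial has degree exactly $j$, because $\Omega'(0)=2\sin(\pi\theta)/\pi\ne0$. Thus
$$
\|V(P)^{-1}g_0\|_\nu\asymp T^{-\theta/2}(\log T)^q .
$$
The function $V(P)^{-1}g_0$ lies in the kernel of $P^L$, a fixed subspace that does not contain $\bar E$. Consequently, uniformly in $b$,
$$
b^\top\mathcal I_Tb\asymp(b_1+\kappa_0b_2)^2\,T^{1-\omega(\rho)}+b_2^2\,T^{1-\theta}(\log T)^{2q}.
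$$
Both rates follow from $\Delta_T(c)=\max\{c^\top b:b^\top\mathcal I_Tb\le1\}$ and $\omega(\rho)>\theta$.

Suppose that the mapping is nondecreasing and depends on its oldest argument. For some value of $E_t$, the quantity $\mathbb E(R_{t+L-1}\mid Z_t)$ then increases strictly with $E_{t-1}$. Hence $P^{L-1}\bar R$ is not a multiple of $\bar E$, and $q=L-1$. ∎

## E Unconfoundedness over a fixed window does not identify the effect

Let the $E_t$ be independent fair coin flips, and let $\zeta_t$ be independent standard Laplace variables. The functions $1,e^{i\xi},\dots,e^{iL\xi}$ are linearly independent on $B$. There is therefore a real sequence $\ell\in\ell^2(\mathbb Z)$ with spectrum in $B$ such that $\ell_0=1$ and $\ell_1=\dots=\ell_L=0$. Define
$$
y(t)=\sum_{s=1}^T\ell_{t-s}\big(E_s-\tfrac12+\zeta_s\big),\qquad Y_t=b\big\{E_t-\tfrac12-y(t)\big\}.
$$

These data have two explanations. In the first, the immediate effect is $b$, the trend is $-b\{1/2+y(t)\}$, and the error is zero. The Laplace noise keeps the exposure probabilities, given this trend, bounded away from zero and one. In the second, the effect and the trend are zero, and the error is $Y_t$. This error is serially dependent, but it has mean zero and is independent of $(E_t,\dots,E_{t-L})$.

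For a small $b\ne0$ that does not depend on $T$, both explanations satisfy Assumption 2 and have error variance at most $\sigma^2$. Independence from a fixed window of assignments therefore does not determine the effect.
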